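# Change points of persistence diagrams without a phase transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistence diagrams are used to locate phase transitions: the diagrams of atomic configurations are mapped to vectors by a kernel, and a change point is sought as the temperature varies. This paper shows that the kernel vector can be singular in the infinite-volume limit when the material is not. We construct a one-parameter family of point processes in $\mathbb R^3$ that is isometry invariant, has finite range of dependence, and differs from an ideal gas in an arbitrarily small fraction of its atoms. Every bounded local statistic has an expectation that is entire in the parameter. Nevertheless, the persistence weighted Gaussian kernel vector of the one-dimensional diagram, with $\mathbb F_2$ coefficients, is not differentiable. The cause is a first-order transition in the rank of a random linking matrix. Conversely, consider any finite-range family driven by independent switches, with a bounded number of atoms per unit cube, in any dimension and homological degree. We prove that independent Gaussian displacements of the atoms make every coordinate of the kernel vector continuously differentiable.

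## 1 Introduction

Topological data analysis describes a configuration of atoms by growing a ball around each atom and recording when rings and cavities appear and disappear. The record is the *persistence diagram*. Kusano, Fukumizu and Hiraoka [KFH16] introduced the *persistence weighted Gaussian kernel* (PWGK), which turns a diagram into a function on the plane. Their main physical application concerns silica. The glass transition is conventionally read from a slight change of slope in the enthalpy curve, and they proposed to read it from a change point of the kernel vectors of the one-dimensional diagrams.

This proposal raises a basic question. Suppose that the kernel vector per unit volume has a singularity, in the limit of a large sample. Has the material then changed phase, or can persistent homology produce the singularity by itself? The stability theorem of [KFH16] does not decide this, because a Lipschitz curve can have a corner.

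We study the question for *local families*. These are point processes produced by a finite-range rule from a Poisson process and independent two-state switches, with a bounded number of atoms per unit cube. The parameter is the probability $p$ that a switch is on, which one may regard as a function of temperature. No local observable of such a family has a singularity. Our results, all with $\mathbb F_2$ coefficients, are as follows.

1. There is an isometry-invariant local family in $\mathbb R^3$, arbitrarily close to an ideal gas, whose kernel vector for rings is not differentiable in $p$ (Theorem 3.1). This holds for every bandwidth and every weight exponent at least 2.
2. The mechanism is general. At high density, the rank of a random band matrix with Poisson rows and columns in $\mathbb R^3$ has a corner. The corner survives arbitrary finite-range defects, provided they are sufficiently rare (Theorem 3.2).
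3. For every local family, in every dimension and degree, independent Gaussian displacements of the atoms make every coordinate of the kernel vector $C^1$ in $p$ (Theorem 3.3).

The idea behind the first result is that a persistent Betti number in $\mathbb R^3$ is the rank of a matrix of linking numbers. Such a rank is close to the smaller of the number of rows and the number of columns. One might expect fluctuations to round off this minimum. In a region of size $L$, however, the excess of columns over rows fluctuates by $L^{3/2}$, while the region can share about $L^2$ constraints with its surroundings. Hence the corner survives.

There are several related lines of work. Persistent homology has been applied to phase transitions in [DG+16, CLS20, GPR26]. Loftus [Lo26] gives numerical evidence that some of these signals only reflect the density. In our example the density has no singularity. Limits of persistent Betti numbers are due to Hiraoka, Shirai and Trinh [HST18], and their stabilization for Poisson processes is studied in [KP19].

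Linial and Peled [LP16] found a first-order homological transition in mean-field random complexes, which have no spatial structure. In contrast, the number of clusters per site in Bernoulli percolation on $\mathbb Z^n$ is $C^1$ [AKN87]. Encoding matrix rank in homology appears in [EP14].

The comparison of $L^{3/2}$ with $L^2$ is the argument of Imry and Ma [IM75] for the random field Ising model, proved in [Im85, BK88, DZ21]. The proof in [DZ21] and its extension [CZLZ25] use a symmetry between the phases, which our model lacks. We borrow coarse graining from [FFS84], truncation from [Za84], and a lattice animal estimate from [Ma02]. The proof of the third result uses the equality of free and wired boundary conditions on amenable spaces, as in [Ly09].

Section 2 fixes the setting, and Section 3 gives the model and the theorems. All proofs are in the Supplementary Material.

## 2 Background

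### 2.1 Persistence diagram

For a finite set $X\subset\mathbb R^n$, let $X_r$ be the union of the closed $r$-balls centered in $X$. Let $D_q(X)$ be the $q$-th persistence diagram of this filtration over $\mathbb F_2$. For $r\le s$, the *persistent Betti number* $\beta_q^{r,s}(X)$ is the rank of $H_q(X_r)\to H_q(X_s)$. It counts the generators $(b,d)$ with $b\le r$ and $d>s$.

The *radius* of a simplex is the radius of its smallest enclosing ball. The Čech complex $K_r$ consists of the simplices of radius at most $r$. With $f_q$ the number of $q$-simplices,

$$\beta_q^{r,s}=f_q(K_r)-\operatorname{rk}\partial_q(K_r)-\operatorname{rk}\partial_{q+1}(K_s)+\operatorname{rk}\partial_{q+1}(K_s,K_r).\tag{1}$$

The last matrix is $\partial_{q+1}(K_s)$ with the rows belonging to $K_r$ deleted. In particular, adding or removing $j$ simplices in $K_r$ and $K_s$ changes $\beta_q^{r,s}$ by at most $4j$.

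### 2.2 Kernel vector

Fix $\sigma>0$, $C_0>0$ and $\alpha\ge2$, and put

$$k_G(z,x)=e^{-\|z-x\|^2/2\sigma^2},\qquad w(b,d)=\arctan\big(C_0(d-b)^\alpha\big).$$

The PWGK vector of a diagram is the function $z\mapsto\sum_xw(x)k_G(z,x)$, where the sum runs over its finite generators. The experiments of [KFH16] use $\alpha=5$.

### 2.3 Local families

Take a stationary Poisson process in $\mathbb R^n$ with independent, identically distributed marks. Give each point an independent *switch*, which is on with probability $p$. A *local family* $X_p$ is a set of atoms obtained from this input by a measurable rule with the following properties.

- The rule does not depend on $p$ and commutes with translations.
- The atoms in a set are determined by the input within a fixed distance of that set.
- The number of atoms in a unit cube is bounded by a constant.

Thus $X_p$ has finite range of dependence. For $\eta\ge0$, let $X_p^\eta$ be obtained by adding independent $N(0,\eta^2I)$ displacements to the atoms. Write $\Omega_L=[-L/2,L/2]^n$.

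**Proposition 2.1.** *Let $X_p$ be a local family, and fix $q\ge0$ and $\eta\ge0$.*

*(a) If $g$ is a bounded measurable function of the atoms of $X_p$ in a bounded set, then $\mathbb Eg$ is an entire function of $p$.*

*(b) The limit $F_p(r,s)=\lim_L L^{-n}\,\mathbb E\beta_q^{r,s}(X_p^\eta\cap\Omega_L)$ exists. There is a constant $C$, uniform over bounded sets of $\eta$, such that*

$$F_p(r,s)\le C(1+s)^C,\qquad|F_p(r,s)-F_{p'}(r,s)|\le C(1+s)^C|p-p'|.$$

*(c) For every Schwartz function $f$ on $\mathbb R^2$,*

$$V_p[f]:=\lim_L L^{-n}\,\mathbb E\!\!\sum_{x\in D_q(X_p^\eta\cap\Omega_L)}\!\!w(x)f(x)=-\iint_{0\le r\le s}F_p(r,s)\,\partial_r\partial_s(wf)\,dr\,ds.\tag{2}$$

We call $V_p(z)=V_p[k_G(z,\cdot)]$ the *kernel vector per unit volume*. Part (a) is the sense in which a local family has no phase transition. If $p=1-e^{-1/T}$, for example, the local statistics are analytic at every temperature $T>0$.

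## 3 Change points of the kernel vector

### 3.1 A mixture of ring polymers

The model has an integer parameter $J$ and positive parameters $N,a,\varepsilon$, with $10\varepsilon<a<1/10$. It is built from three independent Poisson processes in $\mathbb R^3$.

- *Obstacles* are uniformly oriented circles of radius $a$. Their centers have intensity $N$. They carry no atoms.
- *Polygons* have centers of intensity $2N$. The polygon with center $y$ is the closed path through $J$ independent uniform points of the ball $B(y,1)$. This is the uniform random polygon model of a confined ring polymer [Mi00].
- *Solvent atoms* come from a Poisson process of intensity $\varepsilon^{-4}$. We delete each point within $3\varepsilon$ of an obstacle, or within $10\varepsilon^2$ of a polygon or of another point of this process.

The polygon with center $y$ is *retained* if the following conditions hold.

- **(R1)** It is more than $10\varepsilon$ away from all obstacles and all other polygons. The obstacles centered in $B(y,3)$ are more than $20\varepsilon$ apart.
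- **(R2)** Its length exceeds $10\varepsilon$. Any two of its points at distance at most $10\varepsilon^2$ are joined by an arc of it of length at most $\varepsilon/10$.
- **(R3)** Every point of $B(y,2)$ at distance at least $4\varepsilon$ from all obstacles is within $\varepsilon$ of a solvent atom.

On each retained polygon, place equally spaced *beads* starting at its first vertex. We use the largest spacing not exceeding $\varepsilon^2$. If the switch of the polygon is off, remove the beads on the initial arc of length $\varepsilon$, so that the ring is broken.

Let $X_p$ consist of the solvent atoms and the beads. By (R1) and (R2), the number of atoms in a unit cube is bounded. Hence $X_p$ is a local family.

**Theorem 3.1.** *Let $q=1$ and $\eta=0$. For every $\delta>0$, the parameters can be chosen so that the following hold for some $p_c\in(0,1)$.*

*(i) The law of $X_p$ is invariant under all isometries. The process is obtained from a homogeneous Poisson process by deleting and adding points, at a total intensity at most $\delta$ times that of the Poisson process.*

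*(ii) For $r\in[\varepsilon^2,2\varepsilon^2]$ and $s\in[\varepsilon,2\varepsilon]$, the function $p\mapsto F_p(r,s)$ is not differentiable at $p_c$.*

*(iii) For every $\sigma>0$, $C_0>0$ and $\alpha\ge2$, the function $p\mapsto V_p(z)$ is not differentiable at $p_c$, for all $z$ outside a closed set of Lebesgue measure zero.*

### 3.2 A first-order transition for the rank

Consider a stationary marked Poisson process in $\mathbb R^3$ consisting of *rows* of intensity $N$, *columns* of intensity $2N$, and possibly other points. Let $A$ and $A^0$ be $\mathbb F_2$-matrices indexed by the rows and columns. They are functions of the marked points, and do not depend on the switches. We assume the following.

- **(H1)** Both matrices commute with translations and vanish at $(x,y)$ if $\|x-y\|>2$. Each row and each column is determined by the marked points within distance 10 of it.
- **(H2)** Column $y$ of $A^0$ is a function of the marked rows and the marked point $y$. Given the marked rows and the position of $y$, it is uniform among the vectors supported on the rows within distance 1 of $y$.
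- **(H3)** A cube of side $1/4$ contains a row or column in which $A$ and $A^0$ differ with probability at most $e^{-N}$.

Let $\varrho(p)$ be the limit of $L^{-3}$ times the expected rank of the columns of $A$ that lie in $\Omega_L$ and are switched on.

**Theorem 3.2.** *There is an absolute constant $N_0$ with the following property. If $N\ge N_0$ and (H1)–(H3) hold, then $\varrho$ exists, and there is $p_c$ with $|p_c-1/2|\le1/N$ such that, for $0<\tau<1/4$,*

$$\varrho(p_c)-\varrho(p_c-\tau)\ge(2N-1)\tau,\qquad\varrho(p_c+\tau)-\varrho(p_c)\le\tau.$$

Just below $p_c$, almost every new column raises the rank. Just above $p_c$, almost none does.

### 3.3 Smoothing by displacement

The corner passes through the Gaussian kernel because, by Theorem 3.1(ii), it occurs at the same $p_c$ for a whole rectangle of radii. Noise in the atomic positions rules out any such corner of the kernel vector.

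**Theorem 3.3.** *Let $X_p$ be any local family in $\mathbb R^n$, and let $q\ge0$, $\eta>0$ and $z\in\mathbb R^2$. Then the kernel vector $V_p(z)$ of $X_p^\eta$ is continuously differentiable in $p\in(0,1)$. As $\eta\to0$, it converges uniformly in $p$ to the kernel vector of $X_p$ at $z$.*

For the model of Theorem 3.1, small noise therefore gives a $C^1$ curve that stays close to the singular one.

## 4 Conclusion

A singularity of the kernel vector need not be a phase transition of the material. Rings in three dimensions can undergo a first-order transition of their own, in a homogeneous and isotropic system with finite range of dependence. Within local families, Gaussian displacement of the atoms removes every corner of the kernel vector, in every degree.

Our example is constructed for this purpose, and we make no claim about the change point observed in silica. We do not treat Gibbs states of pair potentials. We also do not decide whether the persistent Betti numbers of the homogeneous Poisson process itself have corners.

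## Supplementary Material

### A Proof of Proposition 2.1

(a) Condition on the marked Poisson process. The expectation is then a polynomial in $p$. For complex $p$, its modulus is at most $\sup|g|\,(|p|+|1-p|)^j$, where the number $j$ of relevant switches is Poisson distributed. This bound is integrable, locally uniformly in $p$.

(b) For a stationary point process with all moments finite, the limit exists by [HST18, Theorem 1.11]. Counting simplices gives the first bound, already in finite volume.

Let $Y_L$ consist of the displaced atoms whose original position lies in $\Omega_L$. The complexes $K_s$ of $Y_L$ and of $X_p^\eta\cap\Omega_L$ differ in $O(L^{n-1})$ simplices of dimension at most $q+1$, in expectation. By (1), we may use $Y_L$ to compute $F_p$. Russo's and Mecke's formulas give

$$\frac d{dp}\mathbb E\beta_q^{r,s}(Y_L)=\lambda\int\mathbb E\big[\beta_q^{r,s}(Y_L^{x,1})-\beta_q^{r,s}(Y_L^{x,0})\big]\,dx.\tag{3}$$

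Here $\lambda$ is the intensity of the input, and $Y^{x,i}$ has an extra input point at $x$ with its switch in state $i$. Atoms common to the two configurations receive the same displacement.

One switch changes a bounded number of atoms. By (1), the difference in (3) has $L^2$ norm at most $C(1+s)^C$. It vanishes when $x$ is far from $\Omega_L$. This proves the second bound.

(c) The function $\phi=wf$ is $C^2$ on $\{b\le d\}$, and it vanishes together with its gradient on the diagonal. Hence

$$\phi(b,d)=-\iint_{b\le r\le s<d}\partial_r\partial_s\phi\,dr\,ds.$$

The integral is zero for $d=\infty$. Sum over the generators and use dominated convergence. ∎

### B Sums over droplets

In Sections B and C, the constants $c,C>0$ are absolute. Distances in $\mathbb Z^3$ are $\ell^\infty$ distances, and $B_j(v)$ is the ball of radius $j$. Two sites are *linked* if their distance is at most 18. Connectedness refers to this graph.

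A *droplet* is a finite nonempty set $\Lambda\subset\mathbb Z^3$ such that $\Lambda$ and its complement are connected. Let $\Lambda^i$ be the set of sites at distance more than $i$ from the complement. The *boundary* of $\Lambda$ is $\Gamma=\Lambda\setminus\Lambda^{18}$. Write $m=|\Gamma|$.

The boundary is connected, by the following argument of Timár [Ti13]. Suppose it splits into two unlinked parts. The edges from one part to $\Lambda^c$ meet every triangle an even number of times. Triangles generate the cycle space, so the same holds for every cycle. But there is a cycle that crosses between $\Lambda$ and $\Lambda^c$ exactly once from each part.

It follows that $\operatorname{diam}\Lambda\le18m$. Every coordinate line meeting $\Lambda$ meets $\Gamma$, so

$$|\Lambda|\le(\operatorname{diam}\Lambda+1)m,\qquad|\Lambda|\le m^{3/2},$$

the second bound by the Loomis–Whitney inequality. Also $|\Lambda\setminus\Lambda^1|\ge37^{-3}m$. Let $\mathcal L_m$ be the set of droplets containing $0$ with $|\Gamma|=m$. Since $\Gamma$ determines $\Lambda$, we have $|\mathcal L_m|\le C^m$.

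Let $(\omega_v)_{v\in\mathbb Z^3}$ be independent. A random field has *range* $R\ge1$ if its value at $v$ is determined by $\omega$ on $B_R(v)$. We write $\|\cdot\|_\ell$ for the $L^\ell$ norm.

**Lemma B.1.** *Let $(Y_v)$ have range $R$, with $\|Y_v\|_{48}\le y$ for all $v$.*

*(a) If $Y_v\ge0$, then $\mathbb E\max_{\Lambda\in\mathcal L_m}\sum_{v\in\Gamma}Y_v\le CR^{1/4}ym$.*

*(b) If $\mathbb EY_v=0$, then $\mathbb E\max_{\Lambda\in\mathcal L_m}\big|\sum_{v\in\Lambda}Y_v\big|\le CR^4ym$.*

*Proof.* (a) First mark sites independently, each with probability at most $\theta$. Suppose $\Gamma$ contains $k$ marked sites. A depth-first traversal orders them into a sequence that starts from the origin and has total length at most $Cm$. For $k\le m$, the number of such sequences is at most

$$e^{Ck}\Big(\sum_xe^{-k|x|/m}\Big)^k\le(Cm/k)^{3k}.$$

The expected maximal number of marked sites in $\Gamma$ is therefore at most

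$$\sum_{k\ge1}\min\{1,(Cm^3\theta/k^3)^k\}\le Cm\theta^{1/3}.$$

On each residue class modulo $2R+1$, the $Y_v$ are independent. Moreover $\mathbb P(Y_v^{12}>t)\le y^{48}t^{-4}$. Integrating over $t$ gives $\mathbb E\max\sum_\Gamma Y_v^{12}\le CR^3my^{12}$. Hölder's and Jensen's inequalities give (a).

(b) Let $Y^{(l)}$ be the average of $Y$ on dyadic cubes of side $2^l$. The Marcinkiewicz–Zygmund inequality, applied on each residue class, gives $\|Y_v^{(l)}\|_{48}\le CR^32^{-3l/2}y$. In particular $Y=\sum_{l\ge0}(Y^{(l)}-Y^{(l+1)})$.

On a dyadic cube $Q$ of side $2^{l+1}$, the $l$-th term has sum zero and takes at most eight values. The isoperimetric inequality in a cube gives

$$\min\{|Q\cap\Lambda|,|Q\setminus\Lambda|\}\le C2^l|Q\cap\Gamma|.$$

For $v\in Q$, put $U_v^l=2^l\max_Q|Y^{(l)}-Y^{(l+1)}|$. Then $|\sum_\Lambda Y_v|\le C\sum_l\sum_\Gamma U_v^l$. The field $U^l$ has range $R+2^{l+1}$ and norm at most $CR^32^{-l/2}y$. Apply (a) and sum over $l$. ∎

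### C Proof of Theorem 3.2

#### C.1 Relations

Divide $\mathbb R^3$ into cells of side $1/4$, indexed by $\mathbb Z^3$. Let $\omega_v$ be the input in cell $v$, including the switches. Put $M=N/64$, which we take large, and let $p\in[0.45,0.55]$ until Section C.4. The following facts will be used.

- Matrix entries vanish between cells at distance more than 9.
- Points in cells at distance at most 1 are at Euclidean distance less than 1.
- The rows and columns in cell $v$ are determined by $\omega$ on $B_{50}(v)$.

Let $N_v$ be the total number of rows and columns in cell $v$. From now on we discard the columns that are switched off. Let $h_v$ be the number of remaining columns in $v$ minus the number of rows in $v$, and put $h(\Lambda)=\sum_\Lambda h_v$.

A *column relation* is a finitely supported vector in $\ker A$. A *row relation* is one in $\ker A^{\mathsf T}$. The *support* of a relation is the set of cells in which it has a nonzero coordinate. The restriction of a relation to a connected component of its support is again a relation.

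Let $\kappa(\Lambda)$ and $\kappa^*(\Lambda)$ be the dimensions of the spaces of column and row relations supported in a finite set $\Lambda$. Let $E_j(v)$ be the event that $v$ lies in the support of a relation of either type, whose support is connected and has diameter exactly $j$. Put $u_j=\mathbb P(E_j(0))$.

Order $\mathbb Z^3$ lexicographically. Consider the column relations whose support has diameter at most $j$ and lies in $\{u\ge v\}$. Let $\kappa_v^j$ be the dimension of the span of their restrictions to cell $v$. Put $\kappa_v^{-1}=0$ and $g_v^j=\kappa_v^j-\kappa_v^{j-1}$. Define $g_v^{*j}$ in the same way from row relations. These fields have range $j+50$, and passing to connected components shows that

$$0\le g_v^j,\ g_v^{*j}\le N_v\mathbf 1_{E_j(v)}.\tag{4}$$

Filter the column relations supported in $\Lambda$ by their first cell. This writes $\kappa(\Lambda)$ as a sum over $v\in\Lambda$. The term of $v$ is at most $\kappa_v^{\operatorname{diam}\Lambda}$, and it is at least $\kappa_v^i$ whenever $B_i(v)\subset\Lambda$. So, if $\operatorname{diam}\Lambda<j$,

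$$\sum_{i<j}\ \sum_{v:\,B_i(v)\subset\Lambda}g_v^i\ \le\ \kappa(\Lambda)\ \le\ \sum_{i<j}\sum_{v\in\Lambda}g_v^i.\tag{5}$$

The same holds for $\kappa^*$.

For every $p\in[0,1]$, (5) shows that $\mathbb E\kappa(\Lambda)/|\Lambda|$ converges along large cubes, to $\bar\kappa(p)=\sum_i\mathbb Eg_0^i$. Define $\bar\kappa^*(p)$ likewise. The rank of the columns in a cube and the rank of its rows differ by at most the number of rows and columns near its boundary. Hence $\varrho$ exists, and

$$\varrho(p)/64=2Mp-\bar\kappa(p)=M-\bar\kappa^*(p).\tag{6}$$

#### C.2 The boundary layer of a relation

Suppose a relation has connected support $S$ of diameter $j$. Let $S^+$ be the 1-neighborhood of $S$. The *droplet of the relation* is the complement $\Lambda$ of the infinite component of $\mathbb Z^3\setminus S^+$. It satisfies

$$S\subset\Lambda^1,\qquad\Gamma\subset S^+,\qquad\operatorname{diam}\Lambda=j+2.$$

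For any droplet, define

$$T(\Lambda)=\max\big\{h(\Lambda)-\kappa(\Lambda^{27})+\kappa^*(\Lambda^{18}),\ -h(\Lambda)-\kappa^*(\Lambda^{27})+\kappa(\Lambda^{18})\big\}.$$

Put $\gamma=37^{-3}/8$.

**Lemma C.1.** *Outside an event of probability at most $e^{-cMm}$, every $\Lambda\in\mathcal L_m$ that is the droplet of a relation satisfies $T(\Lambda)\ge2\gamma Mm$.*

*Proof.* Since $|\mathcal L_m|\le C^m$ and $M$ is large, it suffices to treat a fixed $\Lambda$. For a column relation, call the columns *unknowns* and the rows *equations*. For a row relation, exchange these roles. The argument is the same in both cases, and we write it for column relations.

Let $\Gamma^+$ be the 60-neighborhood of $\Gamma$. Call a cell *defective* if it contains a row or column in which $A$ and $A^0$ differ. Defectiveness has range 50. By (H3) and Poisson tail bounds, the following hold outside an event of probability $e^{-cMm}$:

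- at most $\gamma m/2$ cells of $\Gamma^+$ are defective;
- every set of at most $\gamma m/2$ cells of $\Gamma^+$ contains at most $\gamma Mm$ equations;
- $\Lambda\setminus\Lambda^1$ contains at least $4\gamma Mm$ unknowns.

Here we used that $\Gamma^+$ has at most $2^{Cm}$ subsets.

Fix $D\subset\Gamma^+$. Form a hybrid system, taking the equations in $\Gamma^+$ from $A^0$ and the others from $A$. Condition on the following data:

- all positions and switches;
- all marks, except those of the columns within distance 9 of $\Gamma$;
- all entries of $A^0$, except those of the equations in $\Gamma$.

This determines all hybrid equations outside $\Gamma$. By (H2), the entries of the equations in $\Gamma$ at Euclidean distance at most 1 remain independent and uniform.

Let $W$ be the space of vectors on the unknowns in $\Lambda^1$ that satisfy the hybrid equations in $\Lambda^{18}\setminus D$. Let $\bar W$ be its image under restriction to the unknowns outside $\Lambda^{27}$. These include all coordinates on which the equations in $\Gamma$ depend. Let $e$ be the number of equations in $\Gamma\setminus D$.

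Suppose a vector of $\bar W$ has a nonzero coordinate within distance 1 of every cell of $\Gamma$. It then satisfies the $e$ equations with conditional probability $2^{-e}$. Thus, outside an event of probability $2^{-\gamma Mm}$, the existence of such a solution implies

$$\dim\bar W-e>-\gamma Mm.\tag{7}$$

By a union bound, we may assume this implication for all $D$.

Now let $D$ be the set of defective cells in $\Gamma^+$. The hybrid equations outside $D$ are then the true ones. If $\Lambda$ is the droplet of a relation, that relation supplies the required solution, because $\Gamma\subset S^+$.

The equations in $\Lambda^{18}$ involve only unknowns in $\Lambda^1$. Their linear dependencies are therefore row relations, and

$$\dim W\le\#\mathrm{unknowns}(\Lambda^1)-\#\mathrm{equations}(\Lambda^{18}\setminus D)+\kappa^*(\Lambda^{18}).$$

The kernel of $W\to\bar W$ contains the column relations supported in $\Lambda^{27}$. Hence

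$$\dim\bar W-e\le T(\Lambda)-\#\mathrm{unknowns}(\Lambda\setminus\Lambda^1)+\#\mathrm{equations}(D)\le T(\Lambda)-3\gamma Mm.$$

Comparing with (7) proves the lemma. ∎

#### C.3 The balanced parameter

Put $\delta_i=M^{-1}(i+1)^{-10}$, and let $[x]_i$ be the point of $[-\delta_i,\delta_i]$ nearest to $x$. Define

$$\Psi(p)=(2p-1)M-\sum_{i\ge0}\big[\mathbb E(g_0^i-g_0^{*i})\big]_i.$$

Each term is continuous in $p$, and the series is bounded by $2/M$. So $\Psi$ has a zero $p_c$ with $|2p_c-1|\le2M^{-2}$. We show that at this parameter both types of relation are rare.

**Lemma C.2.** *At $p=p_c$, we have $u_j\le(M(j+1))^{-1000}$ for all $j\ge0$.*

*Proof.* First let $j\le M^{1/4}$, and suppose that $E_j(0)$ occurs. Among the nonzero relations of either type with connected support in $B_j(0)$, choose one of least diameter. Let $\Lambda$ be its droplet. By minimality, $\Lambda^{18}$ supports no nonzero relation. Thus

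$$T(\Lambda)=|h(\Lambda)|\le(j+3)\,m\max_{v\in B_{j+1}(0)}|h_v|.$$

This is less than $2\gamma Mm$ if the maximum is at most $M^{2/3}$. Lemma C.1, applied at each site of $B_j(0)$, and a Poisson tail bound give

$$u_j\le CM^{3/4}\big(e^{-cM}+e^{-cM^{1/3}}\big).$$

This proves the claim in this range.

Now let $j>M^{1/4}$, and assume the claim for all $i<j$. By (4) and Hölder's inequality,

$$\|g_0^i\|_{48},\ \|g_0^{*i}\|_{48}\le CMu_i^{1/96}\le\delta_i/2\qquad(i<j).\tag{8}$$

So the truncation in $\Psi$ has no effect for $i<j$. Put $G_v=h_v-\sum_{i<j}(g_v^i-g_v^{*i})$. Since $\Psi(p_c)=0$,

$$|\mathbb EG_0|\le\sum_{i\ge j}\delta_i\le Cj^{-9}.\tag{9}$$

Let $Z_m$ be the maximum of $T(\Lambda)$ over the droplets in $\mathcal L_m$ of diameter at most $j+2$. We only consider values of $m$ for which such droplets exist. For these droplets, $\Lambda^{18}$ and $\Lambda^{27}$ are empty or have diameter less than $j$. Applying (5) to them gives

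$$T(\Lambda)\le\Big|\sum_{v\in\Lambda}G_v\Big|+\sum_{i<j}\ \sum_{u\in\Gamma}\ \sum_{v\in B_{i+27}(u)}(g_v^i+g_v^{*i}).$$

By (9), the mean of $G$ contributes at most $C$. Apply Lemma B.1(b) to the centered versions of $h$, $g^i$ and $g^{*i}$, and Lemma B.1(a) to the last sum. Since $\|h_0-\mathbb Eh_0\|_{48}\le C\sqrt M$, (8) gives

$$\mathbb EZ_m\le C+Cm\Big(\sqrt M+\sum_i(i+1)^4\delta_i\Big)\le\gamma Mm.\tag{10}$$

We next use the following inequality [BBLM05, Theorem 2]. Let $Z$ be a function of finitely many independent variables, and let $Z^{(v)}$ be its value after resampling the $v$-th variable. For $\ell\ge2$,

$$\|(Z-\mathbb EZ)_+\|_\ell\le C\sqrt\ell\,\Big\|\Big(\sum_v\mathbb E\big[(Z-Z^{(v)})_+^2\mid\omega\big]\Big)^{1/2}\Big\|_\ell.$$

Let $\Lambda$ attain $Z_m$. Resampling $\omega_v$ leaves $T(\Lambda)$ unchanged unless $v$ is within distance 50 of $\Lambda$. There are at most $Cm^{3/2}$ such cells.

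For each of them, the resampling replaces only rows and columns in $B_{50}(v)$. Deleting or inserting one row or column changes each of $h,\kappa,\kappa^*$ by at most one. The sum inside the norm is therefore at most

$$Cm^{3/2}\Big(M+\max_{u\in B_{Cm}(0)}N_u\Big)^2.$$

Consequently $\|(Z_m-\mathbb EZ_m)_+\|_\ell\le C_\ell Mm^{3/4+3/\ell}$. Together with (10), this gives

$$\mathbb P(Z_m\ge2\gamma Mm)\le C_\ell\,m^{3-\ell/4}.$$

On $E_j(0)$, there is a relation whose droplet contains $0$, has diameter $j+2$, and has $m\ge j/18$. Take $\ell=24000$. Lemma C.1 yields

$$u_j\le\sum_{m\ge j/18}\big(e^{-cMm}+C_\ell m^{3-\ell/4}\big)\le Cj^{-5996}.$$

Since $M<j^4$, this is at most $(M(j+1))^{-1000}$ for large $M$. ∎

#### C.4 The two slopes

Call a cell *active* if, at $p_c$, it lies in the support of some relation. By Lemma C.2, this has probability at most $2M^{-1000}$.

To pass from $p_c$ to $p_c-\tau$, switch off each remaining column independently with probability $\tau/p_c$. A column relation survives if it vanishes on the removed columns. Only removed columns in active cells impose a condition. Therefore

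$$\bar\kappa(p_c)-\bar\kappa(p_c-\tau)\le\frac\tau{p_c}\,\mathbb E[N_0;\ 0\text{ is active}]\le\tau/M,$$

where $N_0$ here is the count $N_v$ at $v=0$.

To pass to $p_c+\tau$, switch on each discarded column independently with probability $\tau/(1-p_c)$. A new column imposes one condition on the row relations, and only if it is within distance 9 of an active cell. In the same way,

$$\bar\kappa^*(p_c)-\bar\kappa^*(p_c+\tau)\le\tau/M.$$

The two expressions in (6) give the two inequalities of Theorem 3.2. ∎

### D Proof of Theorem 3.1

Take $N$ as in Theorem 3.2. Use the obstacles as rows and the polygons as columns. Let $A_{xy}$ be their linking number modulo 2 if the polygon $y$ is retained, and zero otherwise. Then $A$ satisfies (H1).

**Lemma D.1.** *If we choose $a$ small, then $J$ large, and then $\varepsilon$ small, there is a matrix $A^0$ for which (H1)–(H3) hold.*

*Proof.* For small $a$, with probability close to one, no obstacle center is within $a$ of the unit sphere about $y$. On this event, the obstacles centered in $B(y,1)$ lie inside that ball, and no other obstacle links the polygon.

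Fix these obstacles, which are almost surely disjoint, and a nonempty subset $I$ of them. The total linking number with $I$ is the sum, over the sides of the polygon, of their crossing numbers with the spanning discs.

Consider three consecutive vertices $z,z',z''$. For a set of pairs $(z,z'')$ of positive measure, the parity contributed by $zz'$ and $z'z''$ takes both values with positive probability. To see this, choose a small triangle that links just one obstacle of $I$, and move $z'$ so that the triangle links none.

Use $\lfloor J/3\rfloor$ disjoint triples, and condition on all vertices except their middle ones. This bounds the bias of the total parity by $\theta^{\lfloor J/3\rfloor}$, for some $\theta<1$. By Fourier inversion, the vector of linking numbers converges to the uniform distribution as $J\to\infty$.

Give each polygon an additional uniform mark. Use it to define column $y$ of $A^0$ by a maximal coupling of the linking vector with the law in (H2), conditionally on the nearby obstacles. Then (H1) and (H2) hold, and the two vectors agree with probability arbitrarily close to one.

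It remains to show that a polygon is retained with probability tending to one as $\varepsilon\to0$. Almost surely the curves are simple and disjoint, and the polygons have nonzero angles. This gives (R1) and (R2).

For (R3), condition on the curves and cover $B(y,2)$ by $O(\varepsilon^{-3})$ cubes of side $\varepsilon/4$. A cube containing a point as in (R3) is more than $3\varepsilon$ from all obstacles. It contains on the order of $\varepsilon^{-1}$ disjoint subcubes of side $\varepsilon^{4/3}$. Only $O(\varepsilon^{-1/3})$ of them come within $10\varepsilon^2$ of a polygon.

Independently, and with probability bounded below, each remaining subcube contains exactly one Poisson point and has it in its central half. Such a point is not deleted. So (R3) fails with conditional probability $O(\varepsilon^{-3}e^{-c/\varepsilon})$.

By Mecke's formula, the expected number of columns of $A$ and $A^0$ that differ near a given cube can be made arbitrarily small. This gives (H3). ∎

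**Lemma D.2.** *Let $r\in[\varepsilon^2,2\varepsilon^2]$. Then $F_p(r,s)=\varrho(p)$ for $s\in[\varepsilon,2\varepsilon]$, and $F_p(r,s)=0$ for $s\ge5\varepsilon$.*

*Proof.* Let $Y$ consist of the solvent atoms in $\Omega_L$ and the beads of the polygons centered in $\Omega_{L-6}$. It differs from $X_p\cap\Omega_L$ in $O(L^2)$ atoms. By (1), we may use $Y$ to compute $F_p$.

In the Čech complex $K_r(Y)$, solvent atoms are isolated, and beads of different polygons are not adjacent. By (R2), every edge is homotopic in $Y_s$ to an arc of its polygon of length at most $\varepsilon/10$. Such an arc cannot cross the gap of a broken ring. Consecutive beads of an unbroken ring are adjacent. Hence the image of $H_1(Y_r)\to H_1(Y_s)$ is spanned by the unbroken polygons.

Let $s\le2\varepsilon$. The obstacles are disjoint from $Y_s$, so linking with them is well defined on $H_1(Y_s)$. The dimension of the image is therefore at least the rank of the corresponding columns of $A$.

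Conversely, a retained polygon $P$ with center $y$ bounds a chain in $B(y,1)$. Consider the $4\varepsilon$-tubes around the obstacles that meet this ball. By (R1), they are disjoint solid tori that avoid $P$. Cut out the part of the chain inside these tubes. By (R3), the rest of the chain and the boundary tori lie in $Y_s$.

Thus $P$ is homologous in $Y_s$ to a cycle on the boundary tori that bounds inside the tubes. Such a cycle is a sum of meridians $\mu_x$, and its coefficients are linking numbers:

$$[P]=\sum_xA_{xy}[\mu_x]\quad\text{in }H_1(Y_s).$$

This gives the opposite inequality between the ranks.

Finally, (R1) and (R3) imply $B(y,1)\subset Y_{5\varepsilon}$. So every retained polygon bounds when $s\ge5\varepsilon$. ∎

*Proof of Theorem 3.1.* The construction is isometry invariant in law. The fraction of deleted solvent points is $O(\varepsilon^2)$, and the beads have intensity $O(\varepsilon^{-2})$. The original Poisson process has intensity $\varepsilon^{-4}$, so (i) holds for small $\varepsilon$. Part (ii) follows from Lemmas D.1 and D.2 and Theorem 3.2.

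For (iii), choose smooth functions $\chi_1$ and $\chi_2$ as follows:

- $\chi_1$ is supported in $(-1,2\varepsilon^2)$ and equals 1 on $[0,\varepsilon^2]$;
- $\chi_2$ is supported in $(\varepsilon,6\varepsilon)$ and equals 1 on $[2\varepsilon,5\varepsilon]$.

Then $f_0(b,d)=\chi_1(b)\chi_2(d)/w(b,d)$ is smooth and compactly supported. By (2) and Lemma D.2, $V_p[f_0]=\varrho(p)$. Put

$$U_\tau[f]=\tau^{-1}\big(V_{p_c+\tau}[f]+V_{p_c-\tau}[f]-2V_{p_c}[f]\big).$$

By Proposition 2.1, $|U_\tau[f]|$ is bounded by a Schwartz seminorm of $f$, uniformly in $\tau$. Along some sequence $\tau\downarrow0$, therefore, $U_\tau$ converges to a tempered distribution $U$. Theorem 3.2 gives $U[f_0]\le-(2N-2)$, so $U\ne0$.

The function $z\mapsto U[k_G(z,\cdot)]$ is the convolution of $U$ with a Gaussian. It is real analytic. It is not identically zero, because the Fourier transform of a Gaussian never vanishes. Its zero set is thus closed and has measure zero.

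If $p\mapsto V_p(z)$ is differentiable at $p_c$, then $U_\tau[k_G(z,\cdot)]\to0$. Hence $z$ belongs to this zero set. ∎

### E Proof of Theorem 3.3

Fix $p\in(0,1)$ and write $Y=X_p^\eta$. For $0<r<s$, consider two locally finite sets $Y',Y''$ that agree outside a ball $B$. Call them *$(r,s)$-tied* if, for some such ball, the difference

$$\beta_q^{r,s}\big((Y'\cap B)\cup Z\big)-\beta_q^{r,s}\big((Y''\cap B)\cup Z\big)$$

is the same for all finite sets $Z$ outside $B$. The property then holds for every larger ball, so being tied is an equivalence relation. We will show that flipping a switch gives a tied configuration.

A *group* is the set of all simplices with a given smallest enclosing ball of positive radius. Almost surely $Y$ is *generic*: different groups have different radii, and the members of a group continue to share a ball under small displacements. We consider two kinds of rank increment in (1).

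- Fix a degree and a value of $r$, where $r<0$ means that no rows are deleted. Add the columns of the boundary matrix in increasing order of radius.
- Fix $s$. Add the rows of $\partial_{q+1}(K_s)$ in decreasing order of radius.

Call a group *settled* for such an ordering if there is a ball $B$ such that its rank increment is the same in every finite configuration agreeing with $Y$ on $B$. If simplices reaching outside $B$ have the same radius as the group, we allow them to come first.

**Lemma E.1.** *For each fixed ordering, almost surely all groups are settled.*

*Proof.* It suffices to consider radii at most $s_0$, with $s_0\ge s$ in the second case. Fix a large ball $B$. Call one of the vectors being added *inner* if all vertices of its simplex are more than $2s_0$ from $B^c$. Inner vectors do not depend on the configuration outside $B$.

Let $W$ be the span of the coordinates indexed by simplices having a vertex within $4s_0$ of $B^c$. For any exterior configuration, all other vectors lie in $W$.

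For a group, let $i^+$ be the rank increment of its inner vectors relative to the preceding inner vectors. Let $i^-$ be the same increment modulo $W$. If the whole group is inner, its increment for any exterior configuration lies in $[i^-,i^+]$. So $i^+-i^-\ge1$ for every unsettled inner group.

The sum of $i^+-i^-$ over all groups telescopes. It is at most the dimension of the intersection of $W$ with the span of the inner vectors. This is bounded by the number of relevant simplices of $Y$ near $\partial B$, whose expectation is $o(|B|)$. The unsettled groups form a stationary process of intensity zero, so there are none. ∎

**Lemma E.2.** *For almost every $(r,s)$, the following holds almost surely. Moving any finite set of atoms of $Y$ to almost any new positions gives an $(r,s)$-tied configuration.*

*Proof.* Label the atoms by their positions before displacement. Fix an atom $x$ and a vector $u$. Let $Y(t)$ be obtained by moving $x$ by $tu$, for $0\le t\le1$. The displacements are Gaussian, so for each $t$ the law of $Y(t)$ is absolutely continuous with respect to that of $Y$.

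By Lemma E.1 and Fubini's theorem, almost surely the following holds for almost every $r$. Outside a null set of times, $Y(t)$ is generic and all its groups are settled for the column orderings associated with $r$ and with $r<0$.

The radius of each simplex is a Lipschitz function of $t$, so it maps this null set to a null set. For almost every $s$, therefore, no simplex containing $x$ has radius $s$ at an exceptional time. The same argument applies to the times at which such a simplex has radius $r$, using the row ordering and the column ordering with no deleted rows.

Each radius is also convex in $t$. Discard the countably many values of $r$ and $s$ that are minima of these functions, or radii in $Y(0)$ or $Y(1)$. There are then finitely many times at which a radius equals $r$ or $s$. For almost every pair $(r,s)$, these two kinds of time are distinct.

Let the exterior configuration be arbitrary and sufficiently far away. Between the above times, $K_r$ and $K_s$ do not change. At each such time, at most one group enters or leaves one of the two complexes. By (1), the resulting change in $\beta_q^{r,s}$ is a signed sum of settled increments and a simplex count. It does not depend on the exterior. Hence $Y(0)$ and $Y(1)$ are tied.

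Fubini's theorem gives the assertion for one atom. Absolute continuity and transitivity extend it to finitely many atoms. ∎

*Proof of Theorem 3.3.* Fix $(r,s)$ as in Lemma E.2, and let $Y'$ be obtained from $Y$ by flipping one switch. Since $0<p<1$, the conclusion of the lemma also holds for $Y'$. Write $Y=Y^c\cup E$ and $Y'=Y^c\cup E'$, with $E$ and $E'$ finite.

Take a large ball. In both configurations, move the atoms of $Y^c$ inside it to the same positions outside it. Move the atoms of $E$ and $E'$ to positions inside it that are more than $2s$ from all other atoms. These choices have positive measure.

The two resulting configurations differ only by isolated vertices, so they are tied. By Lemma E.2, $Y$ and $Y'$ are tied. Mecke's formula and stationarity now show that $Y^{x,1}$ and $Y^{x,0}$ in (3) are almost surely tied.

Let $\Delta_p(r,s)$ be $\lambda$ times the expectation of their stabilized difference. Given $\zeta>0$, choose $R$ so that $B(x,R)$ witnesses the tie with probability at least $1-\zeta$.

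Suppose that $p'$ is close to $p$ and that $x\in\Omega_L$ is far from the boundary. Couple the switches at $p$ and $p'$. With probability at least $1-\zeta$, the finite configurations at $p'$ then agree on $B(x,R)$ with the infinite ones at $p$, and have the same exterior as each other.

The $L^2$ bound from Section A shows that $L^{-n}$ times (3), evaluated at $p'$, is within $C_s\sqrt\zeta+o(1)$ of $\Delta_p(r,s)$. This is uniform for $p'$ near $p$. Integrating in $p'$ and letting $L\to\infty$, we obtain

$$\lim_{p',p''\to p,\ p'\ne p''}\frac{F_{p'}(r,s)-F_{p''}(r,s)}{p'-p''}=\Delta_p(r,s)$$

for almost every $(r,s)$. By Proposition 2.1 and dominated convergence, the corresponding limit exists for $V_p(z)$. This holds at every $p\in(0,1)$. A function whose two-point difference quotients converge in this way at every point is $C^1$.

Finally, fix $p$. For all but countably many $r$, the undisplaced process almost surely has no simplex of radius $r$. If $r$ and $s$ avoid these values, the intensity of simplices of dimension at most $q+1$ whose membership in $K_r$ or $K_s$ is changed by the displacement tends to zero with $\eta$. By (1) and (2), the kernel vectors converge. The uniform Lipschitz bound in Proposition 2.1 makes the convergence uniform in $p$. ∎
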